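# The Nearest Hyperbolic Distance Matrix Problem: Hidden Convexity, Newton's Method, and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest hyperbolic distance matrix problem asks for points of hyperbolic space whose matrix of hyperbolic cosines of distances is closest, in the Frobenius norm, to given positive data. Unlike its Euclidean counterpart, it is nonconvex even when the dimension is unrestricted. We prove that, for unrestricted dimension and equal or diagonal weights, it is nevertheless equivalent to a strongly convex program. It has a unique solution, no spurious local minimizer, and no duality gap. It can be solved to any accuracy in polynomial time, and a semismooth Newton method for its dual converges globally and quadratically. For the same weights and a prescribed dimension $r$, one convex program gives a $(2+\sqrt2)$-approximation, and $2^{\mathrm{poly}(r/\varepsilon)}$ convex programs give a $(1+\varepsilon)$-approximation. The restriction on the weights cannot be dropped: for every fixed rational $\delta\in(0,1]$, the problem with squared weights in $\{1,1+\delta\}$ is NP-hard in unrestricted dimension. Hyperbolic distance matrix completion in unrestricted dimension is also NP-hard.

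**Key words.** hyperbolic distance matrix, multidimensional scaling, hidden convexity, semismooth Newton method, approximation scheme

**AMS subject classifications.** 49M15, 51K05, 90C22, 90C26, 90C60

## 1. Introduction

Hyperbolic space is a standard target for multidimensional scaling of hierarchical and network data [11, 15, 21]. Observed dissimilarities are seldom exact hyperbolic distances, so one looks for the configuration that fits them best. For a Euclidean target of unrestricted dimension this is a convex problem, which Qi [17] solved by a quadratically convergent Newton method. In hyperbolic space the feasible set is not convex. We show that the problem can still be solved to global optimality, and we identify limits to this phenomenon.

Let $\mathcal S^n$, $n\ge2$, be the space of symmetric matrices with the Frobenius norm $\|\cdot\|$. On $\mathbb R^{1+r}$ put $[p,q]:=p_0q_0-\sum_{l=1}^rp_lq_l$. Hyperbolic space is
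$$\mathbb H^r:=\{p:\ [p,p]=1,\ p_0>0\},\qquad \cosh\operatorname{dist}(p,q)=[p,q].$$
A *hyperbolic distance matrix* (HDM) is a matrix $Y=([p_i,p_j])$ with $p_1,\dots,p_n\in\mathbb H^r$. Given dissimilarities $\delta_{ij}$, let $C_{ij}:=\cosh\delta_{ij}$. The $H$-weighted nearest HDM problem is
$$\min\ \|H\circ(Y-C)\|^2\quad\text{s.t. } Y\text{ is an HDM},\tag{1}$$
where $\circ$ is the Hadamard product. With equal weights the objective is called the *strain* [11].

The weights are *diagonal* if $H=ww^T$ with $w>0$. Such weights can be absorbed by multiplying $p_i$ by $w_i$ and $C_{ij}$ by $w_iw_j$. We therefore fix a matrix $C\in\mathcal S^n$ **with positive entries**, put $d:=\operatorname{diag}(C)$, and study
$$v_r:=\min\ \|Y-C\|^2\quad\text{s.t. }Y\in\mathcal H_r,\tag{2}$$
$$\mathcal H_r:=\{([p_i,p_j]):\ p_i\in\mathbb R^{1+r},\ [p_i,p_i]=d_i,\ p_{i0}>0\}.$$
Since $n$ vectors span at most $n$ dimensions, $\mathcal H_r=\mathcal H_{n-1}$ for $r\ge n-1$. We write $\mathcal H$ and $v$ in this unrestricted case.

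To see that $\mathcal H$ is not convex, let $d_i=1$. Put $p_3=p_4$ at the midpoint of a segment $p_1p_2$ of length $2T>0$, and let $c=\cosh T$. Average the resulting HDM with the one obtained by exchanging the two pairs. On the vectors $(1,1,0,0)$ and $(0,0,1,1)$ the average has the positive definite Gram matrix
$$\begin{bmatrix}2+2c^2&4c\\4c&2+2c^2\end{bmatrix}.$$
An HDM, however, has only one positive eigenvalue.

Existing approaches avoid this difficulty by relaxation. Sala et al. [21] recover exact data by a spectral method. Keller-Ressel and Nargang [11] use Perron's theorem to minimize the strain over the ambient space $\mathbb R^{1+r}$, dropping the constraints $[p_i,p_i]=1$, and move the points to hyperbolic space afterwards. Tabaghi and Dokmanić [23] use a semidefinite relaxation that discards the rank conditions. Putinar and Vishwakarma [16] develop the completion theory on chordal graphs. For Euclidean targets and a different loss, an additive approximation scheme appears in [1]. We know of no earlier polynomial-time method that solves (2) for noisy data, or approximates it within a constant factor.

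Our results are as follows.

(i) In unrestricted dimension, (2) is equivalent to a strongly convex program, even with arbitrary lower bounds on the distances (Theorem 2.2).

(ii) In unrestricted dimension and without such bounds, there is no duality gap. Newton's method on the $n$-dimensional dual converges globally and quadratically, and every second-order critical configuration is optimal (Theorems 3.1, 3.3, and 3.4).

(iii) In prescribed dimension, (2) admits a $(2+\sqrt2)$-approximation for all $r$ and a $(1+\varepsilon)$-approximation scheme for each fixed $r$ (Theorems 4.2 and 4.3).

(iv) In unrestricted dimension, fixed distances or arbitrarily mild nondiagonal weights make (1) NP-hard (Theorems 5.1 and 5.2). Both variants are convex in the Euclidean setting of [17].

Two known ideas enter the proofs. For rank-constrained correlation and distance matrices, an eigenvalue gap at a dual solution certifies global optimality [24, 9, 19]. There the gap is a hypothesis, whereas here the Perron–Frobenius theorem supplies it at every dual point. Second, concavity of the geometric mean underlies the exactness of relaxations of quadratic programs with a sign pattern [12]. We combine it with a centering that removes the one remaining nonconvex term.

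Section 2 contains the convex reformulation and section 3 the Newton method. Section 4 treats prescribed dimension, section 5 proves the hardness results, and section 6 concludes.

## 2. Preliminaries and a convex reformulation

**2.1. Notation and centering.** We write $e$ for the vector of ones, $E:=ee^T$, and $\mathcal S^n_+$ for the positive semidefinite cone. For $N\in\mathcal S^n_+$ define
$$t_i=t_i(N):=\sqrt{d_i+N_{ii}},\qquad Y(N):=tt^T-N.$$
We call $N$ *centered* if $Nt=0$. This is the centering used for exact recovery in [21].

**Lemma 2.1.** *We have $\mathcal H_r=\{Y(N):N\succeq0,\ \operatorname{rank}N\le r\}$. Every $Y\in\mathcal H_r$ satisfies $Y_{ij}\ge\sqrt{d_id_j}$ and equals $Y(N)$ for a centered $N\succeq 0$ of rank at most $r$. The rank of this $N$ is the number of negative eigenvalues of $Y$.*

*Proof.* Write $p_i=(t_i,x_i)$ and let $N$ be the Gram matrix of the $x_i$. This gives the first claim. The Cauchy–Schwarz inequality gives
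$$t_it_j\ge\sqrt{d_id_j}+\|x_i\|\|x_j\|,$$
and hence the bound on $Y_{ij}$.

Since $-N\preceq Y\preceq tt^T$, the matrix $Y$ has at most one positive eigenvalue and at most $r$ negative ones. By Perron's theorem, its largest eigenvalue $\lambda$ is positive and has a unit eigenvector $u>0$. Put $\tilde t:=\sqrt\lambda\,u$ and $\tilde N:=\tilde t\tilde t^T-Y$. Then $\tilde N\succeq0$ has the stated rank, $\tilde N\tilde t=0$, and $\tilde t=t(\tilde N)$. □

**2.2. Existence and uniqueness of the nearest matrix.** Define
$$F(N):=(e^Td+\operatorname{tr}N)^2+\|N+C\|^2-2\sum_{i,j}C_{ij}\sqrt{(d_i+N_{ii})(d_j+N_{jj})}.$$
Because $C_{ij}>0$ and the geometric mean is concave,
$$F(N)-\|N\|^2\ \text{ is convex on }\mathcal S^n_+.\tag{3}$$
Expanding $\|tt^T-(N+C)\|^2$ and using $\|t\|^2=e^Td+\operatorname{tr}N$, we obtain
$$F(N)=\|Y(N)-C\|^2+2\,t^TNt.\tag{4}$$
Thus $F$ majorizes the objective of (2) and agrees with it at centered matrices.

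**Theorem 2.2.** *Let $L\in\mathcal S^n$ be a matrix of lower bounds. For every $r$, the problems*
$$\inf\{\|Y-C\|^2:\ Y\in\mathcal H_r,\ Y_{ij}\ge L_{ij}\ (i\ne j)\},\tag{5}$$
$$\inf\{F(N):\ N\succeq0,\ \operatorname{rank}N\le r,\ Y(N)_{ij}\ge L_{ij}\ (i\ne j)\}\tag{6}$$
*have the same value, which is attained when they are feasible.*

*In unrestricted dimension, (6) without its rank constraint is a strongly convex program, and (5) has a unique solution. For rational data, an $N\succeq0$ for which $Y(N)$ is feasible and within $\varepsilon$ of the optimal value can then be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* By (4), a feasible $N$ gives a feasible $Y(N)$ of no greater cost. By Lemma 2.1, each feasible $Y$ comes from a centered $N$ of the same cost. So the values agree. They are attained because
$$F(N)\ge\|t\|^4-2\|C\|\|t\|^2\tag{7}$$
and the feasible set of (6) is closed.

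Each $Y(N)_{ij}$ is concave in $N$. Without the rank constraint, the feasible set is therefore convex. It contains the unit ball around $\alpha I$, where $\alpha:=2+\max_{i,j}|L_{ij}|$. By (3) there is a unique minimizer $N^*$. The centered representative of any solution of (5) minimizes $F$, so it equals $N^*$.

Finally, (7) and the value $F(\alpha I)$ bound $\operatorname{tr}N^*$ by a number of polynomial bit length. We are thus minimizing a convex function over a convex body with known inner and outer balls. The function, the constraints, and their gradients are computable to any precision in polynomial time, so the ellipsoid method applies [10, Chap. 4]. A small step toward $\alpha I$ makes its output exactly feasible. □

From now on there are no lower bounds, and $Y^*$ denotes the unique nearest matrix in $\mathcal H$.

*Remark 2.3 (the flat limit).* Let $D\in\mathcal S^n$ have zero diagonal. For small $\kappa>0$, write the solution for $C=E+\kappa D/2$ as $E+\kappa X_\kappa/2$. Then $X_\kappa$ converges, as $\kappa\downarrow0$, to the Euclidean distance matrix (EDM) nearest to $D$. Thus the problem of [17] is a limit of (2).

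Indeed, for each EDM $X=(\|x_i-x_j\|^2)$, the points
$$(1+\kappa\|x_i\|^2/2,\ \kappa\|x_i\|^2/2,\ \sqrt\kappa\,x_i)$$
realize $E+\kappa X/2$. Hence $\|X_\kappa-D\|\le\|X-D\|$. Suppose a cluster point $\bar X$ had $z^T\bar Xz>0$ for some $z\perp e$. Then $E+\kappa X_\kappa/2$ would be positive definite on $\operatorname{span}\{e,z\}$ for some small $\kappa$, which is impossible. By Schoenberg's criterion, $\bar X$ is an EDM, and so it is the nearest one.

## 3. Quadratic convergence

We now dualize the diagonal constraints, following the approach of [17, 18]. The positive eigenvector of the dual matrix takes over the role that $e$ plays in [17].

**3.1. The dual problem.** For $y\in\mathbb R^n$ let
$$Z(y):=C+\operatorname{Diag}(y)=P\operatorname{Diag}(\lambda)P^T,$$
with $P$ orthogonal and the eigenvalues in nonincreasing order. A shift by a multiple of $I$ makes $Z(y)$ entrywise positive. Hence $\lambda_1>\lambda_2$ *for every $y$*, and the first column $u$ of $P$ can be taken positive. Both $\lambda_1$ and $u$ are analytic functions of $y$.

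Put $g_1:=\lambda_1$ and $g_j:=\min\{\lambda_j,0\}$ for $j\ge2$. Define
$$\Pi(y):=P\operatorname{Diag}(g)P^T=\lambda_1uu^T-\Pi_{\mathcal S^n_+}\big(\lambda_1uu^T-Z(y)\big),\tag{8}$$
$$\theta(y):=\tfrac12\|\Pi(y)\|^2-d^Ty-\tfrac12\|C\|^2.$$
The projection $\Pi_{\mathcal S^n_+}$ onto $\mathcal S^n_+$ is strongly semismooth [22]. By (8), $\Pi$ is locally Lipschitz and strongly semismooth.

Let $\mathcal L$ be the set of symmetric matrices with at most one positive eigenvalue. By the Hoffman–Wielandt inequality [4], $\Pi(y)$ is a nearest point to $Z(y)$ in $\mathcal L$, at squared distance $\|Z(y)\|^2-\|\Pi(y)\|^2$. Equivalently,
$$\theta(y)=\max_{Y\in\mathcal L}\big\{y^T(\operatorname{diag}(Y)-d)-\tfrac12\|Y-C\|^2\big\},\tag{9}$$
with the maximum attained at $\Pi(y)$. Thus $\theta$ is convex and has a continuous selection of subgradients. It is therefore continuously differentiable, with
$$\nabla\theta(y)=\operatorname{diag}(\Pi(y))-d.$$

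**Theorem 3.1.** *The function $\theta$ is coercive and has a unique minimizer $y^*$. Moreover,*
$$\Pi(y^*)=Y^*,\qquad\theta(y^*)=-v/2,\qquad y^*\ge0.$$
*The embedding dimension of $Y^*$ is at most the number of negative eigenvalues of $C$.*

*Proof.* For $s>0$, the matrix $(\sqrt{s_is_j})$ lies in $\mathcal L$ and has diagonal $s$. Letting $s$ range over a small ball around $d$ in (9) shows that $\theta$ is coercive.

Let $y$ be a minimizer. By (8), $\Pi(y)=\lambda_1uu^T-N$ with $N\succeq0$, and the diagonal of this matrix is $d>0$. Hence $\lambda_1>0$ and $\sqrt{\lambda_1}\,u=t(N)$, so $\Pi(y)\in\mathcal H$. For every $Y\in\mathcal H$, formula (9) gives
$$-\tfrac12\|Y-C\|^2\le\theta(y)=-\tfrac12\|\Pi(y)-C\|^2.$$
Therefore $\Pi(y)=Y^*$. The vector $u$ is then the Perron vector of $Y^*$, and the equation $(C+\operatorname{Diag}(y)-Y^*)u=0$ determines $y$.

The matrix $Z(y^*)-\Pi(y^*)$ is positive semidefinite and has diagonal $y^*$. So $y^*\ge0$ and $Z(y^*)\succeq C$. Since $Y^*$ and $Z(y^*)$ have the same negative eigenvalues, the last claim follows from Lemma 2.1. □

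The last claim is the hyperbolic analogue of a rank bound of Bailey and Gower [3].

**3.2. Nonsingularity of $\partial^2\theta(y)$.** Let $\partial^2\theta$ denote Clarke's generalized Jacobian of $\nabla\theta$. Define $\Omega\in\mathcal S^n$ by
$$\Omega_{ij}:=\frac{g_i-g_j}{\lambda_i-\lambda_j}\qquad\text{if }\lambda_i\ne\lambda_j.$$
If $\lambda_i=\lambda_j$, put $\Omega_{ij}:=1$ when $i=1$ or $\lambda_i<0$, and $\Omega_{ij}:=0$ otherwise. Let
$$V_yh:=\operatorname{diag}\Big(P\big(\Omega\circ(P^T\operatorname{Diag}(h)P)\big)P^T\Big).\tag{10}$$

**Proposition 3.2.** *For every $y\in\mathbb R^n$ we have $V_y\in\partial^2\theta(y)$, and*
$$\langle h,Vh\rangle\ge\|u\circ h\|^2\qquad\text{for all }V\in\partial^2\theta(y),\ h\in\mathbb R^n.$$

*Proof.* Suppose first that $Z(y)$ is nonsingular. Near $y$, the matrix $\Pi$ is obtained by applying one smooth scalar function to $Z$. This function is the identity near $\lambda_1$ and near the negative eigenvalues, and it is zero near the others. The Daleckii–Krein formula [4, sect. V.3] gives $\nabla^2\theta(y)=V_y$.

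All entries of $\Omega$ are nonnegative, and $\Omega_{1j}\ge1$ for every $j$. With $\tilde H:=P^T\operatorname{Diag}(h)P$, it follows that
$$\langle h,V_yh\rangle=\sum_{i,j}\Omega_{ij}\tilde H_{ij}^2\ge\sum_j\tilde H_{1j}^2=\|u\circ h\|^2.$$

The points at which $Z(y)$ is singular form a null set. Such a set may be omitted when forming $\partial^2\theta(y)h$ [5, Prop. 2.6.4], so the inequality extends to all $y$ and $V$ by continuity of $u$. Finally, $V_y$ is the limit of $\nabla^2\theta(y+\tau e)$ as $\tau\downarrow0$. □

This is the counterpart of [17, Thm. 3.3], and it holds at every dual point.

**3.3. The Newton method.** Fix $\sigma\in(0,1/2)$ and any $y^0$. Iterate
$$h^k:=-V_{y^k}^{-1}\nabla\theta(y^k),\qquad y^{k+1}:=y^k+\alpha_kh^k,\tag{11}$$
where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$\theta(y^k+\alpha h^k)\le\theta(y^k)+\sigma\alpha\nabla\theta(y^k)^Th^k.$$
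Evaluating $\theta$ takes one spectral decomposition, and a product (10) costs $O(n^3)$ operations.

**Theorem 3.3.** *From every starting point, $y^k\to y^*$ Q-quadratically and $\Pi(y^k)\to Y^*$ R-quadratically.*

*Proof.* The initial level set of $\theta$ is compact. On it $u$ is bounded away from zero and $\nabla\theta$ is Lipschitz. By Proposition 3.2, the matrices $V_{y^k}$ and their inverses are uniformly bounded and positive definite. The usual analysis of the Armijo rule gives $\nabla\theta(y^k)\to0$, so $y^k\to y^*$.

Write $z:=y^k-y^*$ and $V:=V_{y^k}$. Strong semismoothness gives $\|z+h^k\|=O(\|z\|^2)$, as in [20]. Semismoothness of the gradient also gives [6]
$$\theta(y^k)-\theta(y^*)=\tfrac12\langle z,Vz\rangle+o(\|z\|^2).$$
Consequently,
$$\theta(y^k+h^k)-\theta(y^k)=-\tfrac12\langle z,Vz\rangle+o(\|z\|^2),\qquad \nabla\theta(y^k)^Th^k=-\langle z,Vz\rangle+o(\|z\|^2).$$
Since $\sigma<1/2$, the unit step is eventually accepted. The second claim follows because $\Pi$ is locally Lipschitz. □

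**3.4. Critical configurations.** Hyperbolic embeddings are often computed by moving the points directly. The next result shows when this cannot get trapped.

**Theorem 3.4.** *Let $(p_1,\dots,p_n)$ be a second-order critical point of $\|([p_i,p_j])-C\|^2$ subject to $p_i\in\mathbb R^{1+r}$, $[p_i,p_i]=d_i$, and $p_{i0}>0$. If $r\ge n-1$, or if the $p_i$ do not span $\mathbb R^{1+r}$, then $([p_i,p_j])=Y^*$.*

*Proof.* Let $Y:=([p_i,p_j])$. The first-order conditions give a vector $y$ such that $\Sigma:=Z(y)-Y$ satisfies $\sum_j\Sigma_{ij}p_j=0$ for all $i$. In particular, $\Sigma Y=0$. If the $p_i$ are linearly independent, then $\Sigma=0$.

In all remaining cases the $p_i$ do not span, so some $q$ with $[q,q]=-1$ is orthogonal to all of them. For $a\in\mathbb R^n$ consider the feasible curve
$$p_i(s):=\sqrt{1+s^2a_i^2/d_i}\ p_i+sa_iq.$$
With $A:=\operatorname{Diag}(a_i^2/(2d_i))$, its matrix is
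$$Y+s^2(AY+YA-aa^T)+O(s^4).$$
The diagonal is constant along the curve and $\Sigma Y=0$. Hence the objective changes by $2s^2a^T\Sigma a+O(s^4)$, and the second-order condition gives $\Sigma\succeq0$.

Now write $Y=tt^T-N$ with $N$ centered. Then $\Sigma t=0$, $\Sigma N=0$, and $Z(y)=tt^T-N+\Sigma$. The positive vector $t$ is an eigenvector of $Z(y)$, so it belongs to $\lambda_1$. It follows that $\Pi(y)=Y$ and $\nabla\theta(y)=0$. Theorem 3.1 completes the proof. □

## 4. Application to the embedding problem

Let $1\le r\le n-1$. By Theorem 2.2, $v_r$ is the minimum of $F$ over positive semidefinite matrices of rank at most $r$. We relax this constraint and round in a way that preserves $\operatorname{diag}(N)$. The vector $t$ then stays fixed, and it is the only source of nonlinearity in $Y(N)$.

The statements below count convex programs and treat their solutions, and spectral decompositions, as exact. Each program has polynomial size and can be solved to any accuracy as in Theorem 2.2.

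**4.1. Relaxation and rounding.** Let $N=\sum_jx_jz_jz_j^T$, with orthonormal $z_j$ and $x_1\ge\dots\ge x_n\ge0$. Put
$$S:=\sum_{j>r}x_jz_jz_j^T,\qquad\tau:=\operatorname{tr}S.$$
Choose $\lambda\ge x_r$ so that the numbers $m_l:=\max\{x_l,\lambda\}$, $l\le r$, sum to $\operatorname{tr}N$. Then
$$\gamma_r(N):=\sum_{l\le r}m_l^2$$
is the squared spectral $r$-support norm of $N$, which is a convex function [2, 13]. Define
$$\Delta(N):=\gamma_r(N)-\|N\|^2,\qquad F_r:=F+\Delta.$$
By (3), $F_r$ is convex. It equals $F$ on matrices of rank at most $r$, so $\min_{N\succeq0}F_r\le v_r$. Furthermore,
$$\Delta+\|S\|^2=\sum_{l\le r}(m_l^2-x_l^2)\ge2x_r\tau\ge2\|S\|^2.\tag{12}$$

**Lemma 4.1.** *From any $N\succeq0$ one can deterministically construct $N'\succeq0$ with $\operatorname{rank}N'\le r$ and*
$$\|Y(N')-C\|^2\le(\|R\|+\|S\|)^2+\Delta(N)+\|S\|^2,\qquad R:=Y(N)-C.\tag{13}$$

*Proof.* If $\tau=0$, take $N'=N$. Otherwise, for $i\le n$ and $l\le r$, put
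$$b_{il}:=\sqrt{x_l}\,(z_l)_i,\qquad q_{il}:=b_{il}^2+(m_l-x_l)S_{ii}/\tau.$$
Then $\sum_lq_{il}=N_{ii}$ and $\sum_iq_{il}=m_l$. Choose independent random variables $\xi_{il}\in\{\pm\sqrt{q_{il}}\}$ with means $b_{il}$, and set $N'_{ij}:=\sum_l\xi_{il}\xi_{jl}$.

The diagonals of $N'$ and $N$ agree, so $Y(N')-C=R+N-N'$, and this matrix has zero diagonal. For $i\ne j$,
$$\mathbb E\,N'_{ij}=(N-S)_{ij},\qquad\operatorname{Var}N'_{ij}=\sum_l(q_{il}q_{jl}-b_{il}^2b_{jl}^2).$$
The last expression is also nonnegative for $i=j$. Summing it over all $i,j$ gives $\sum_l(m_l^2-x_l^2)=\Delta+\|S\|^2$. Hence (13) holds in expectation. The same moment formulae give all conditional expectations, so the signs can be fixed one at a time without increasing the expected cost. □

**Theorem 4.2.** *For every $r$, rounding a minimizer of the convex function $F_r$ over $\mathcal S^n_+$ gives $Y\in\mathcal H_r$ with*
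$$\|Y-C\|^2\le(2+\sqrt2)\min_{N\succeq0}F_r(N)\le(2+\sqrt2)\,v_r.$$

*Proof.* Put $a:=\|R\|$ and $s:=\sqrt\Delta$. By (4), $a^2+s^2\le F_r(N)$, and by (12), $\|S\|\le s$. The right side of (13) is therefore at most
$$a^2+2as+3s^2\le(2+\sqrt2)(a^2+s^2).\qquad\square$$

**4.2. An approximation scheme.** The rounding is nearly lossless when $\|S\|$ is small. We make it small by guessing the optimal solution on a slowly growing subspace. The analysis is an energy increment argument in the manner of [8].

**Theorem 4.3.** *For every $r$ and $\varepsilon\in(0,1]$, a matrix $Y\in\mathcal H_r$ with $\|Y-C\|^2\le(1+15\varepsilon)v_r$ can be found deterministically from $2^{\mathrm{poly}(r/\varepsilon)}$ convex programs, with polynomial additional work for each.*

*Proof.* Let $\bar N$ minimize $F_r$, with value $\rho^2$. By Theorem 4.2, $\rho^2\le v_r\le4\rho^2$, and we may assume $\rho>0$. Let $\bar B$ be the rank-$r$ spectral truncation of $\bar N$, and put
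$$\beta:=\varepsilon^{-2},\qquad\eta:=\varepsilon^3/50,\qquad k:=\lceil2r/\eta^2\rceil,\qquad J:=\lceil9/\eta^2\rceil.$$

*The algorithm.* It explores a tree of depth $J$ whose nodes are subspaces, starting from $U_0:=\operatorname{range}\bar B$. At a node $U_j$, take an $\eta\rho$-net of the ball of radius $6\rho$ around $\bar B$ in the space of symmetric matrices supported on $U_j$. For each $B_j$ in the net, compute
$$N_j:=\arg\min_{N\succeq0}\ F_r(N)+\beta\|N-B_j\|^2,\qquad G_j:=N_j-B_j,$$
and round $N_j$ by Lemma 4.1. Form the child $U_{j+1}$ by adjoining to $U_j$ eigenvectors of $G_j$ for its $\min\{k,n\}$ eigenvalues of largest modulus. Return the best rounded matrix. All subspaces have dimension at most $r+Jk$, so the tree has $2^{\mathrm{poly}(r/\varepsilon)}$ nodes.

*The analysis.* Scale the data so that $v_r=1$. Let $M$ be a centered optimal matrix of rank at most $r$, so that $F_r(M)=F(M)=1$. By (3) and (4),
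$$0\le F\big((\bar N+M)/2\big)\le1-\|\bar N-M\|^2/4.$$
Also $\|\bar N-\bar B\|\le1$ by (12). Hence $\|M-\bar B\|\le3\le6\rho$.

Let $M_j:=P_jMP_j$, where $P_j$ projects onto $U_j$. The maps $X\mapsto P_jXP_j$ are nested orthogonal projections that fix $\bar B$. So there is a branch on which $\|B_j-M_j\|\le\eta$ for all $j$. Along it,
$$\|M-M_j\|\le3,\qquad\sum_j\|M_{j+1}-M_j\|^2\le9.$$
Choose $j<J$ with $\|M_{j+1}-M_j\|\le\eta$, and write $G:=G_j$. Strong convexity of the program defining $N_j$, tested at $M$, gives
$$F_r(N_j)+2\beta\|G\|^2\le1+2\beta\langle G,M-B_j\rangle.\tag{14}$$
Since $\|M-B_j\|\le4$ and $\beta\ge1$, this implies $\|G\|\le5$.

The matrix $M-M_{j+1}$ has rank at most $2r$ and is orthogonal to every matrix supported on $U_{j+1}$. In its inner product with $G$ we may therefore delete the $k$ leading spectral terms of $G$. What remains has spectral norm at most $5/\sqrt k$. Thus
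$$\langle G,M-B_j\rangle=\langle G,M-M_{j+1}\rangle+\langle G,M_{j+1}-B_j\rangle\le15\sqrt{2r/k}+10\eta\le25\eta.$$
By (14), $F_r(N_j)\le1+\varepsilon$ and $\|G\|\le\varepsilon$.

Since $M_j$ has rank at most $r$, the tail $S$ of $N_j$ satisfies $\|S\|\le\|N_j-M_j\|\le2\varepsilon$. By (13), the rounded matrix costs at most
$$F_r(N_j)+2\sqrt{F_r(N_j)}\,\|S\|+2\|S\|^2\le1+15\varepsilon.\qquad\square$$

*Remark 4.4.* Exact solution of (2) is NP-hard for $r=1$ with diagonal weights. Given a graph on $k$ vertices, give each vertex weight $1$ and add a point $0$ of weight $w_0$. In (1), set $C_{0i}=2$, set $C_{ij}=7$ on edges, and set $C_{ij}=4$ on nonedges.

Place point $0$ at the origin of the line $\mathbb H^1$. Configurations with the other points at $\pm\operatorname{arccosh}2$ cost $18$ per nonedge and $72$ per uncut edge. At an optimum, $|Y_{0i}-2|\le5k/w_0$. Moving its points to $\pm\operatorname{arccosh}2$ therefore changes the cost by $O(k^3/w_0)$. Taking $w_0$ to be a large multiple of $k^3$ determines the maximum cut.

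## 5. Fixed distances and the $H$-weighted problem

Qi [17] extends the Euclidean method to fixed distances and to general weights, and both extensions are convex. We show that neither is tractable in hyperbolic space unless P = NP. The dimension is unrestricted throughout this section, and the matrices have unit diagonal.

**5.1. Fixed distances.** The following reduction uses the treelike behavior of hyperbolic space at large scales. For tree metrics themselves, hardness of completion is due to Farach, Kannan, and Warnow [7].

**Theorem 5.1.** *It is NP-hard to decide whether a partial matrix can be completed to an HDM, even if all specified off-diagonal entries belong to $\{7,97,1351\}$.*

*Proof.* Let $\cosh T=7$. The three entries correspond to the distances $T$, $2T$, and $3T$. Take a 3SAT formula in which no clause contains complementary literals.

Create a point $o$. For each clause create points $z_0,z_1,z_2,z_3$, and points $a_1,a_2,a_3$ for its three literal occurrences. Prescribe
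$$\operatorname{dist}(o,z_i)=T,\qquad\operatorname{dist}(z_0,z_3)=2T,\qquad\operatorname{dist}(z_{i-1},a_i)=\operatorname{dist}(a_i,z_i)=T.$$
For each pair $a,a'$ of occurrences of complementary literals, add a new point at distance $T$ from $a$ and $3T$ from $a'$. Such a point exists exactly when $2T\le\operatorname{dist}(a,a')\le4T$.

Suppose the formula is satisfiable. Assign to the clauses mutually orthogonal geodesics through $o$, and choose a true occurrence $a_i$ in each clause. On the geodesic of that clause:

- put $a_i$ at $o$;
- put $z_j$ at $T$ for $j<i$ and at $-T$ for $j\ge i$;
- put $a_j$ at $2T$ for $j<i$ and at $-2T$ for $j>i$.

Of two complementary occurrences, at most one is at $o$, and they lie on orthogonal geodesics. Their distance is therefore in $[2T,4T]$, and all constraints can be met.

Conversely, take any realization and call an occurrence $a$ *active* if $\operatorname{dist}(o,a)<T$. Complementary occurrences cannot both be active. It suffices to find an active occurrence in each clause.

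Suppose some clause has none. Let $z,a$ be consecutive in the chain $z_0,a_1,z_1,a_2,z_2,a_3,z_3$. Let $\rho:=\operatorname{dist}(o,a)\ge T$, and let $\phi$ be the angle between $z$ and $a$ at $o$. The hyperbolic law of cosines gives
$$7=\cosh(\rho-T)+\sinh\rho\,\sinh T\,(1-\cos\phi)\ge1+48(1-\cos\phi).$$
Hence $\cos\phi\ge7/8$ and $\phi<\pi/6$. The six angles along the chain sum to less than $\pi$. But $\operatorname{dist}(z_0,z_3)=2T$ forces the angle between $z_0$ and $z_3$ to be $\pi$, a contradiction. □

In particular, for 0–1 weights it is NP-hard to decide whether (1) has a solution of cost zero. Thus arbitrary lower bounds on distances preserve tractability by Theorem 2.2, while equalities do not.

**5.2. Nearly equal weights.** Hardness does not depend on missing entries or on widely varying weights.

**Theorem 5.2.** *Fix a rational $\delta\in(0,1]$. It is NP-hard to compute the value of (1) to within an additive error of $1$ when $H_{ij}^2\in\{1,1+\delta\}$. This remains true when $C$ has polynomially bounded integer entries and $\operatorname{arccosh}C_{ij}$ is a metric.*

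*Proof.* Let $G$ be a graph with $k$ vertices and stability number $\alpha$. Replace each vertex by a clique of size $q:=\lceil4k^2/\delta\rceil$, and each edge by a complete bipartite graph. The new graph has $K:=kq$ vertices, adjacency matrix $A$, and the same stability number. Define
$$\sigma:=\min\{x^T(I+\delta A)x:\ x\ge0,\ e^Tx=1\}.$$
The Motzkin–Straus theorem [14] states that the minimum of $x^T(I+A)x$ over this simplex is $1/\alpha$. Write $I+\delta A=(1-\delta)I+\delta(I+A)$, and test the uniform vector on the cliques of a maximum stable set of $G$. This gives
$$\delta/\alpha\le\sigma\le\delta/\alpha+1/q.$$
Hence $\sigma$, known to within $\delta/(4k^2)$, determines $\alpha$.

For each vertex $b$ of the new graph create a pair of points, so that $n=2K$. For an integer $c>1$, let $C_{ij}=2c^2-1$ within pairs and $C_{ij}=c$ between pairs. These entries correspond to distances $2T$ and $T$, where $\cosh T=c$, and so they define a metric. Let $H_{ij}^2=1+\delta$ between adjacent pairs and $H_{ij}^2=1$ elsewhere.

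First replace the entries of $C$ between pairs by $0$. For a configuration, let $m_b\in\mathbb R^{1+r}$ be the average of the two vectors of pair $b$, and let $s_b:=[m_b,m_b]\ge1$. The entry of $Y$ within this pair is $2s_b-1$. The four entries between pairs $b$ and $b'$ have mean $[m_b,m_{b'}]$, which is at least $\sqrt{s_bs_{b'}}$ by Lemma 2.1. The cost is therefore at least
$$8\sum_b(s_b-c^2)^2+4\sum_{b\ne b'}(1+\delta A_{bb'})s_bs_{b'}.$$
Equality holds, for any $s\ge e$, when the pairs are placed symmetrically about one point on mutually orthogonal geodesics. With $s=c^2x$, this expression equals
$$c^4\big(8K-16e^Tx+4x^T(I+E+\delta A)x\big).$$
The minimum of the bracket over $x\ge0$ is $8K-16/(1+\sigma)$, attained with $e^Tx\le2$. Imposing $x\ge c^{-2}e$ changes it by $O(n^2/c^2)$.

Restoring the entries $c$ changes the square root of every cost by at most $\sqrt2\,nc$. The value of (1) is thus
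$$c^4\Big(8K-\frac{16}{1+\sigma}+O(n^2/c)\Big).$$
Since $0\le\sigma\le1$, taking $c$ to be a sufficiently large constant multiple of $n^2k^2/\delta$ determines $\alpha$. □

## 6. Conclusion and future research

With diagonal weights and unrestricted dimension, the nearest HDM problem has a unique solution, an exact convex reformulation, and a quadratically convergent dual Newton method, although its feasible set is nonconvex. The reformulation also gives relative-error guarantees in every prescribed dimension, including the hyperbolic plane. General weights and fixed distances separate the two geometries: they preserve convexity in Euclidean space and lead to NP-hardness in hyperbolic space.

Our results concern the loss on hyperbolic cosines at a given curvature. They do not cover losses on the distances themselves. We have not run numerical experiments, and we have not bounded the number of Newton steps that precede the quadratic phase. It would also be useful to know how far the condition $r\ge n-1$ in Theorem 3.4 can be lowered when $C$ has few negative eigenvalues.
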